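# Exact Instance Attribution under Retraining for Stochastic Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-attribution methods for gradient boosting machines (GBMs), including AXIL and LeafRefit, hold the fitted trees fixed. Retraining is free to change them. We prove that for squared-error boosting with row subsampling, it usually does not. Suppose that the targets have arbitrary means and Gaussian noise, that the fitted leaves are large, and that the design satisfies a separation condition met by the standard random designs. Then deleting or relabelling $g$ random instances out of $N$ changes any split in any of the $T$ trees with probability at most $\mathrm{poly}(T,\log N)\,g/\sqrt N$. Otherwise, fixed-structure attributions equal the retraining effects exactly, at every query point. The rate $g/\sqrt N$ is optimal, and the exceptional instances can be flagged without retraining. Subsampling is essential. Without it, the guarantee holds for $c\log N$ rounds, but after $C\log N$ rounds almost every instance can change the structure, even with a single three-level predictor. Subsampling therefore extends the range of exact attribution from logarithmically many rounds to polynomially many.

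## 1. Introduction

A user who is told that a training instance influenced a prediction will want to know what happens if that instance is corrected or removed. For GBMs, current methods answer a narrower question. Geertsema and Lu (2023) show that, with the tree structure held fixed, changing the targets by $\boldsymbol\delta$ changes the prediction at $x$ by

$$
\sum_{j=1}^N k_j(x)\,\delta_j. \tag{1}
$$

Their backward operator computes all the *AXIL weights* $k_j(x)$ in $\mathcal O(TN)$ time. They also evaluate the weights under retraining, and point out that no method's guarantee covers that setting.

The obstacle is that each split is the winner of a contest among many nearly tied candidates. One altered winner changes the residuals seen by every later tree. Moreover, boosting creates ties: it repeatedly lowers the score of the leading candidate until another catches up. The central issue is therefore how the chance of an altered split grows with the number of rounds.

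We show that the answer depends on row subsampling (Friedman, 2002). In full-batch boosting the growth can be exponential. With any fixed subsampling rate $q\in(0,1)$, and under the conditions of Section 3, it is polynomial. The algorithm is the usual greedy one, and the comparison is between two individual runs with the same subsamples.

Our contributions are:

1. A proof that, under subsampling, (1) is the exact retraining effect for all but $\mathrm{poly}(T,\log N)\sqrt N$ instances in expectation, with the corresponding statements for deletions and groups (Theorem 4).
2. A deterministic certificate that flags the exceptions, giving all $N$ relabelling effects from about $\sqrt N$ retrainings (Theorem 5, Corollary 6).
3. An isolation lemma for adaptive sequences of greedy decisions (Lemma 7).
4. Boundary results showing that $g/\sqrt N$ is optimal, and that the worst-case horizon without subsampling is $\Theta(\log N)$ rounds (Theorems 10 and 11).

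## 2. Related work

### 2.1 Attribution with fixed structure

Bühlmann and Yu (2003) described $L2$ boosting with fixed linear learners as a linear smoother, which is the basis of (1). Chakarov et al. (2016) assumed that boosted trees do not change under small label perturbations. Sharchilev et al. (2018) made the analogous assumption for deletions and derived *LeafRefit*, which recomputes the leaf values without the deleted instance. Brophy et al. (2023) adopt the assumption for all of their tree-specific methods, and report that leave-one-out retraining often violates it. We know of no earlier theorem giving conditions under which it holds for a growing number of greedy boosting rounds.

### 2.2 Stability and isolation

Hara and Yoshida (2023) design a tree learner with low average sensitivity. Brophy and Lowd (2021) modify forests to make deletion cheap, and Bressan and Sozio (2024) maintain approximately greedy trees. Theory for boosting often decouples the structure from the targets (Zhou and Hooker, 2022; Fang et al., 2025) or replaces the greedy choice by a softmax (Dombry and Duchamps, 2021). Soloff et al. (2024) prove that bagging stabilises an average of separately fitted predictors. Here the trees depend on one another, and we require every split to be identical.

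Our noise model is that of smoothed analysis (Spielman and Teng, 2004). Lemma 7 belongs with the winner-gap bounds of Mulmuley et al. (1987), Beier and Vöcking (2006) and Belloni et al. (2024), which concern a single optimisation. Bounding the boundary measure of a cone through an interior direction appears in Dadush and Hähnle (2016), and Kane (2014) proves a square-root sensitivity law for intersections of half-spaces. One step of our proof is the finite form of Ekeland's (1974) variational principle. The main new ingredient is the use of subsamples to keep the cost of successive trees additive.

## 3. The Retraining Guarantee

### 3.1 Setup

The design $x_1,\dots,x_N\in\mathbb R^d$ is fixed, with $N\ge3$. The targets are

$$
\boldsymbol y=\boldsymbol\mu+\sigma\boldsymbol z,\qquad \boldsymbol z\sim\mathcal N(0,I_N),
$$

where $\boldsymbol\mu$ is arbitrary. The noise may be natural, or it may be jitter added once to a given dataset. Fix $B\ge\|\boldsymbol\mu\|_\infty+2\sigma\sqrt{\log N}$, so that $\|\boldsymbol y\|_\infty\le B$ with probability at least $1-1/N$.

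Each feature has a fixed list of at most $N$ thresholds, which covers both exhaustive and histogram split search. A *half-space* is either side of a listed threshold. We identify half-spaces and tree nodes with the sets of instances they contain.

Tree $t$ is grown on a *bag* $S_t$, which contains each instance independently with probability $q$. The bags are independent of each other and of $\boldsymbol y$, and a round with an empty bag is skipped. The case $q=1$ is full-batch boosting.

A split is *admissible* if both children contain at least $m\ge1$ in-bag instances. At each *decision*, the algorithm takes the admissible split that most reduces the in-bag residual sum of squares. It searches either all current leaves (leaf-wise growth) or the first splittable leaf in breadth-first order (depth-wise growth), possibly under a depth cap. It stops at $L\ge2$ leaves or when no split is admissible. Among rules giving the same in-bag partition, only the first in a fixed order is kept.

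Let $(W_tv)_i$ be the mean of $v$ over the in-bag members of the leaf containing $i$. With learning rate $\lambda\in(0,1)$, the fitted values are

$$
f_0=\bar y\mathbf 1,\qquad f_t=(I-\lambda W_t)f_{t-1}+\lambda W_t\boldsymbol y. \tag{2}
$$

An *edit* of a set $G$ deletes some of its members and changes the targets of the others by at most $B$ each. It is *legal* if every fitted leaf keeps at least $m$ in-bag instances. We call $G$ *pivotal* if some legal edit, followed by retraining with the same bags and thresholds, changes some split.

If $G$ is not pivotal, then (1) is the exact effect of relabelling it, and LeafRefit gives the exact effect of legally deleting it. In all probability statements, $G$ is an independent, uniformly random set of $g\ge1$ instances. The edit may be chosen after seeing the data and the model.

### 3.2 Split vectors

A *candidate* splits a leaf $A$ into an ordered pair $(A^+,A^-)$, with in-bag sizes $n_+$ and $n_-$. Put $n=n_++n_-$ and $\chi=\sqrt{n_-/n_+}$. Its *split vector* is

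$$
a=n^{-1/2}\bigl(\chi\,\mathbf 1_{A^+\cap S_t}-\chi^{-1}\mathbf 1_{A^-\cap S_t}\bigr). \tag{3}
$$

This is a unit vector with sum zero, and the gain of the split at residual $r$ is $\langle a,r\rangle^2$. Both orientations are candidates, and $W_t\mathbf 1=\mathbf 1$. A decision in tree $t$ therefore maximises

$$
\langle a,R_t\boldsymbol y\rangle,\qquad R_t=(I-\lambda W_{t-1})\cdots(I-\lambda W_1).
$$

A *cell* of tree $t$ is a set $A\cap H\cap S_t$, where $A$ is a node and $H$ is a half-space or the whole space. For two candidates at the same decision, $a-a'$ is constant on each of at most four *atoms* and vanishes elsewhere. The atoms are the in-bag intersections of their children or, for candidates in different leaves, the four in-bag children. Each atom is a cell of any tree that takes either candidate.

**Lemma 1 (Monotonicity).** *Any two candidates at the same decision satisfy*

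$$
\langle a-a',\mathbf 1_{A^+}-\mathbf 1_{A'^+}\rangle\ge\tfrac12\|a-a'\|_1 .
$$

*Proof.* For different leaves there is equality. For the same leaf, the left side is the sum of $|a_i-a'_i|$ over $A^+\triangle A'^+$. By symmetry assume $\chi\ge\chi'$. Then $a-a'$ is negative exactly on the in-bag part of $A'^+\setminus A^+$. Since $a-a'$ sums to zero, this set carries half of its $\ell_1$ norm. ∎

### 3.3 The main theorem

We need to exclude different rules that produce almost the same large split by exchanging a few instances. Neighbouring thresholds on one feature are allowed.

**Definition 2 (Separation).** Let $A$ be an intersection of fewer than $L$ half-spaces. Let $H,H'$ be half-spaces that each cut $A$ into two parts of at least $\rho N/8$ instances. The design is *$(\rho,n_0)$-separated* if, in every such case, $A\cap H$ and $A\cap H'$ are nested or differ in at least $n_0$ instances. It is *strictly* separated if this holds with "equal" in place of "nested".

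**Proposition 3.** *Fix $\rho,d,L$, and draw the $x_i$ independently from a fixed distribution. In each case below, there is $c>0$ such that the conclusion holds with probability tending to one.*

*(i) If the threshold lists are fixed, as for binned or categorical features, the design is strictly $(\rho,cN)$-separated.*

*(ii) If the distribution has a density on $[0,1]^d$ bounded above and away from zero, the design is $(\rho,cN)$-separated for all threshold lists.*

*Proof.* In (i) there are finitely many symmetric differences. Each has probability zero or contains a positive fraction of the sample.

In (ii), cuts on the same feature are nested if they have the same orientation. Otherwise they differ on a whole child. For cuts on different features,

$$
\operatorname{vol}(A\cap H\setminus H')=\operatorname{vol}(A\cap H)\operatorname{vol}(A\setminus H')/\operatorname{vol}(A).
$$

The uniform law of large numbers for rectangles and the upper density bound give a positive lower bound on the right side. The same law and the lower density bound convert it into a count of at least $cN$. ∎

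Let $\mathcal L_\rho$ be the event that every fitted leaf has at least $\rho N$ in-bag instances. It can be checked on the fitted model. It is automatic if $m$ and the bag sizes are at least $\rho N$.

**Theorem 4 (Exact attribution under retraining).** *For $L\ge2$ and $\rho,q\in(0,1)$ there is a constant $C_0=C_0(L,\rho,q)$ with the following property. Put $Q=C_0Td\log N$. For every $(\rho,Q^6)$-separated design, every $\boldsymbol\mu$ and every $\lambda\in(0,1)$,*

$$
\Pr(\mathcal L_\rho\text{ holds and }G\text{ is pivotal})\le Q^{6L+16}\,\frac B\sigma\,\frac g{\sqrt N}.
$$

*If the design is strictly separated, the exponent $6L+16$ can be replaced by $16$.*

The theorem assumes no smoothness of the regression function and no gap between population gains. Section 4 reduces it to a bound on near-ties, and Section 5 supplies that bound.

## 4. Efficient Certification

Three quantities of the fitted model control the effect of an edit.

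- The *margin* $\gamma$ is the minimum of $\langle a-a',R_t\boldsymbol y\rangle/\|a-a'\|_1$ over all decisions, where $a$ is the winner and $a'\ne a$ is a competitor.
- The *clearance* $\tau_j$ is the size of the smallest fitted cell containing $j$, or $N$ if there is none.
- The *amplification* $\Gamma\ge1$ is the least number such that $\|(I-\lambda W_t)\cdots(I-\lambda W_{s+1})v\|_\infty\le\Gamma\|v\|_\infty$ whenever $0\le s\le t\le T$ and $v$ is constant on the leaves of tree $s$. Tree $0$ has a single leaf.

We always have $\Gamma\le2^T$. The cells form at most $4dLT$ nested chains, so at most $4dLTk$ instances have clearance at most $k$. Hence

$$
\sum_j 1/\tau_j\le4dLT(1+\log N). \tag{4}
$$

**Theorem 5 (Certificate).** *There is an absolute constant $c_*>0$ such that $G$ is not pivotal whenever*

$$
\|\boldsymbol y\|_\infty\le B\quad\text{and}\quad\sum_{j\in G}\frac1{\tau_j}<\frac{c_*\gamma}{BT^2\Gamma^2}. \tag{5}
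$$

*Proof.* See Appendix A. ∎

We call $G$ *certified* if (5) holds. The proof of Theorem 4 bounds the probability that $G$ is uncertified, which gives an algorithm.

**Corollary 6.** *Fix a query $x$ and shifts $|\delta_j|\le B$. The $N$ predictions obtained by replacing one $y_j$ with $y_j+\delta_j$ and retraining can be computed exactly, after sorting the features, in $\mathcal O(TL(d+T)N)$ time plus $J$ retrainings. Under the hypotheses of Theorem 4,*

$$
\mathbb E[J\,\mathbf 1_{\mathcal L_\rho}]\le Q^{6L+16}(B/\sigma)\sqrt N,
$$

*with exponent $16$ under strict separation.*

*Proof.* Prefix sums and counts give $\gamma$ and all $\tau_j$ in $\mathcal O(TLdN)$ time. Propagating each leaf indicator through the later trees gives $\Gamma$ in $\mathcal O(T^2LN)$ time. One pass of the AXIL backward operator gives (1) for every certified instance. Retrain for the others, and apply the bound with $g=1$. ∎

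## 5. Bounding the Margin

### 5.1 An isolation lemma

A *search* is a finite rooted tree. Each internal vertex carries a matrix $R$, and its outgoing edges carry distinct vectors $a$. Some edges leading to terminal vertices may be marked as *exits*. A *path* runs from the root to a terminal vertex.

A path is *$\varepsilon$-greedy* for $\boldsymbol y$ if each of its edges $a$ satisfies

$$
\langle a-a',R\boldsymbol y\rangle\ge-\varepsilon\|a-a'\|_1
$$

for every sibling edge $a'$. The margin of a $0$-greedy path is defined as in Section 4. Given the bags, boosting is a search with at most $(2LdN)^{TL}$ paths.

**Lemma 7 (Isolation).** *Consider a search with $n$ paths. Suppose each path $P$ has a vector $u(P)$, not depending on $\boldsymbol y$, with $\|u(P)\|_2\le U$. Suppose that paths parting along two exits have the same vector, and that all other pairs satisfy*

$$
\langle a-a',R(u(P)-u(P'))\rangle>2\|a-a'\|_1 \tag{6}
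$$

*at the vertex where $P$ takes $a$ and $P'$ takes $a'\neq a$. Then the probability that some $0$-greedy path without an exit has margin below $\varepsilon$ is at most*

$$
5\varepsilon U\sqrt{\log(n+1)}/\sigma .
$$

*Proof.* Merge paths that part along two exits into one class. Let $E_c$ be the set of $\boldsymbol y$ for which some path in class $c$ is $\varepsilon$-greedy. Let $Y$ be the number of these sets containing $\boldsymbol y$, so that $Y\ge1$.

*A small margin gives $Y\ge2$.* Suppose the margin is below $\varepsilon$ at an edge $a$. Choose an edge $a''$ at that vertex maximising $\langle a'',R\boldsymbol y\rangle+\varepsilon\|a''-a\|_1$. Then $a''\ne a$, and the triangle inequality shows that $a''$ is an $\varepsilon$-greedy choice. Continuing greedily from it gives a second class.

*The translates $E_c+\varepsilon u_c$ are disjoint.* Suppose $\boldsymbol y+\varepsilon u(P)=\boldsymbol y'+\varepsilon u(P')$, where $P$ and $P'$ lie in different classes and are $\varepsilon$-greedy for $\boldsymbol y$ and $\boldsymbol y'$ respectively. At their parting vertex, $\langle a-a',R(\boldsymbol y'-\boldsymbol y)\rangle\le2\varepsilon\|a-a'\|_1$. This contradicts (6).

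*Translation costs little measure.* Put $\eta=\varepsilon U/\sigma$. We may assume $\eta\le1$. Let

$$
X=\max_c\,\langle\boldsymbol z,\varepsilon u_c/\sigma\rangle_++\eta^2/2 .
$$

The Gaussian density formula gives

$$
1\ge\sum_c\Pr(\boldsymbol y\in E_c+\varepsilon u_c)\ge\mathbb E[Ye^{-X}]\ge1+\Pr(Y\ge2)-2\,\mathbb EX .
$$

Finally, $\mathbb EX\le\eta\sqrt{2\log(n+1)}+\eta^2/2$. ∎

**Lemma 8.** *Let $\mathcal E$ be an event, determined by $\boldsymbol y$ and the bags, on which $\Gamma\le\Gamma_0$. Suppose $\Pr(\mathcal E,\gamma<\varepsilon)\le\alpha\varepsilon$ for all $\varepsilon>0$. Then, for an absolute constant $C$,*

$$
\Pr(\mathcal E,\ G\text{ uncertified})\le\frac2N+C\alpha BT^3\Gamma_0^2dL\log^2N\,\frac gN .
$$

*Proof.* Discard the event $\|\boldsymbol y\|_\infty>B$. Given the fit, (4) and Markov's inequality bound the probability that (5) fails by $\min(1,\kappa/\gamma)$, where $\kappa=CBT^3\Gamma_0^2dL\,g\log N/N$. The expectation of this bound on $\mathcal E$ is

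$$
\int_0^1\Pr(\mathcal E,\gamma<\kappa/s)\,ds\le1/N+\alpha\kappa\log N.\qquad∎
$$

### 5.2 The role of subsampling

We build $u(P)$ from one term per decision. Terms before the parting vertex cancel in (6), and Lemma 1 makes the term at that vertex favourable. The danger comes from later terms. Letting each term outweigh all its successors gives a norm exponential in $T$.

Subsampling offers another way. Define

$$
\zeta_{t,i}=\frac{\mathbf 1[i\in S_t]-q}{1-q}. \tag{7}
$$

Multiplying a term coordinatewise by $\zeta_t$ leaves it unchanged for tree $t$, since $\zeta_t=1$ on $S_t$. On the large cells of earlier trees, it averages out. Small cells do not average, so we *shield* their members from all later terms. If a later decision turns on shielded instances alone, we move the rest of their node in the opposite direction. This has the same effect, because split vectors sum to zero.

**Proposition 9.** *Assume the hypotheses of Theorem 4. Put $M=Q^{6L+6}$, or $M=Q^6$ under strict separation, and suppose $\sqrt N\ge Q^{10}M$. With probability at least $1-1/N$, the bags are such that $\Gamma\le Q$ on $\mathcal L_\rho$ and, for all $\varepsilon>0$,*

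$$
\Pr(\mathcal L_\rho,\ \gamma<\varepsilon\mid\text{bags})\le Q^2M\sqrt N\,\varepsilon/\sigma .
$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.* The claimed bound is $Q^{10}MBg/(\sigma\sqrt N)$, which exceeds one if $\sqrt N<Q^{10}M$. Otherwise, Proposition 9 and Lemma 8 bound the probability that $\mathcal L_\rho$ holds and $G$ is uncertified by

$$
3/N+Q^7MBg/(\sigma\sqrt N).
$$

Theorem 5 completes the proof. ∎

## 6. Boundary Results

### 6.1 Logarithmically many rounds

If exponential dependence on $T$ is allowed, we need neither subsampling nor conditions on the design and leaves.

**Theorem 10.** *There is an absolute constant $C$ such that, for every design, every $\boldsymbol\mu$ and every $q\in(0,1]$,*

$$
\Pr(G\text{ is pivotal})\le C^{TL}(1-\lambda)^{-T}d\log^3(dN)\,\frac B\sigma\,\frac g{\sqrt N}.
$$

*Proof.* Condition on the bags. Give decision $\ell$ of tree $t$ the index $\iota=(t-1)L+\ell$, and set

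$$
u(P)=\sum_\iota c_\iota R_t^{-1}\mathbf 1_{A_\iota^+},\qquad c_\iota=4\cdot6^{TL-\iota}(1-\lambda)^{t-T}.
$$

Since $W_t^2=W_t$, the inverse $(I-\lambda W_t)^{-1}=I+\frac\lambda{1-\lambda}W_t$ has $\ell_\infty$ operator norm at most $(1-\lambda)^{-1}$. Thus $\|u(P)\|_\infty\le6^{TL}(1-\lambda)^{-T}$.

Suppose two paths part at index $\iota$. By Lemma 1, that decision contributes at least $\frac12c_\iota\|a-a'\|_1$ to (6). For $t'\ge t$, the norm of $R_tR_{t'}^{-1}$ is at most $(1-\lambda)^{t-t'}$. The later terms of each path therefore contribute at most $\frac15c_\iota\|a-a'\|_1$ in absolute value. As $c_\iota\ge24$, (6) holds. Apply Lemmas 7 and 8 with $\Gamma_0=2^T$, and then Theorem 5. ∎

### 6.2 Impossibility: longer full-batch runs

The *three-level design* consists of one categorical predictor, one-hot encoded, with $N/3$ instances at each level. Take $L=2$, $m=1$, $\boldsymbol\mu=0$ and $B=2\sigma\sqrt{\log N}$.

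**Theorem 11.** *The following hold for the three-level design.*

*(i) For each $q\in(0,1]$ there is $c>0$ such that, for large $N$, all $T\ge1$ and all $g\le\sqrt N$, the set $G$ is pivotal with probability at least $cg/\sqrt N$.*

*(ii) Let $q=1$ and $\lambda\in(0,2/3)$. There is $C_\lambda$ such that, for $T\ge C_\lambda\log N$, deleting any given instance changes a split with probability $1-o(1)$. The same holds for raising its target by $\sigma$.*

*Proof.* See Appendix C. ∎

This design is strictly separated with $n_0=N/3$. For fixed $q<1$, the event $\mathcal L_{q/4}$ fails with probability at most $3Te^{-cN}$. Theorem 4 therefore shows that, on the same data, a random instance is pivotal with probability $o(1)$ for all $T\le N^{1/33}$.

### 6.3 Summary

The table lists horizons up to which a random instance is pivotal with probability $o(1)$. Here $d,L,\lambda,\rho,q$ are fixed and $B/\sigma$ is polylogarithmic.

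| Setting | Number of rounds | Reference |
|---|---|---|
| Full batch, any design | $c\log N$; can fail at $C\log N$ | Theorems 10, 11 |
| Subsampled, large leaves, separated | $N^{1/(12L+33)}$ | Theorem 4 |
| Subsampled, large leaves, strictly separated | $N^{1/33}$ | Theorem 4 |

## 7. Conclusion

Under row subsampling and the conditions of Theorem 4, fixed-structure attributions are exact retraining effects for almost all instances, over polynomially many rounds. Without subsampling, no comparable guarantee extends beyond logarithmically many rounds.

We have not optimised the exponents, and the probability bounds are not numerically informative at common benchmark sizes. Theorem 11(ii) concerns changes of structure and does not assert large prediction errors. The best power of $T$, the case of small leaves, and losses other than squared error remain open.

## Appendix A. Proof of Theorem 5

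If there are no decisions, there is nothing to prove. Put $\theta=\sum_{j\in G}1/\tau_j$ and $\Lambda=2T\Gamma$. Unrolling (2) gives $\|f_t\|_\infty\le\Lambda B$. Hence $\gamma\le2\Lambda B$, and (5) gives $\theta\le1/(12\Lambda)$ if $c_*$ is small.

Let $F$ be a nonempty cell or the whole sample. Each $j\in F$ has $\tau_j\le|F|$, so $|G\cap F|\le\theta|F|$. Consider two vectors bounded by $b$ that agree off $G$. The mean of one over $F$, and of the other over the undeleted part of $F$, differ by at most $4\theta b$. Indeed, each is within $2\theta b$ of their common mean over $F\setminus G$.

*Fitted values.* Let $\tilde f_t$ be the fit to the edited data using the original trees, and put $e_t=\tilde f_t-f_t$. Then

$$
e_t=(I-\lambda W_t)e_{t-1}+\lambda\bigl[\tilde W_t(\tilde{\boldsymbol y}-\tilde f_{t-1})-W_t(\boldsymbol y-\tilde f_{t-1})\bigr].
$$

The bracket is constant on the leaves of tree $t$. If $\|\tilde f_{t-1}\|_\infty\le2\Lambda B$, it is bounded by $12\theta\Lambda B$, as is $e_0$. By induction,

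$$
\|e_t\|_\infty\le12\theta\Lambda^2B\le\Lambda B .
$$

Consequently the mean residual on any cell changes by at most $24\theta\Lambda^2B$, and all residuals are bounded by $3\Lambda B$.

*Split coefficients.* Let $a$ be a winner, $a'$ a competitor, and $v=a-a'$. Then $\langle v,r\rangle=\sum_F\omega_F\bar r_F$, where $F$ ranges over atoms, $\bar r_F$ is the mean residual, and $\omega_F=\sum_{i\in F}v_i$. We have $\sum_F|\omega_F|=\|v\|_1$. We claim that the deletions change $(\omega_F)$ by $\mathcal O(\theta)\|v\|_1$ in $\ell_1$.

Every atom size changes by a factor in $[1-\theta,1]$. For different leaves, the coefficients have the form $\pm\sqrt{n_+n_-/n}$, and the claim follows. For the same leaf, index atoms by their signs under $a$ and $a'$. By (3),

$$
\omega_{+-}=\frac{n_{+-}(\chi+1/\chi')}{\sqrt n},\qquad
\omega_{-+}=-\frac{n_{-+}(\chi'+1/\chi)}{\sqrt n},
$$

$$
\omega_{++}=(n_{-+}-n_{+-})\Phi,\qquad \Phi=\frac{n_{++}\sqrt n}{n_+n'_+(\chi+\chi')}.
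$$

Since $n_{++}\le n_+$ and $n/n'_+=1+\chi'^2\le(\chi+\chi')(\chi'+1/\chi)$, we have $n_{-+}\Phi\le|\omega_{-+}|$. Symmetrically, $n_{+-}\Phi\le|\omega_{+-}|$.

Each of $\omega_{+-}$, $\omega_{-+}$, $n_{-+}\Phi$ and $n_{+-}\Phi$ changes by a factor $1+\mathcal O(\theta)$. The fourth coefficient is minus the sum of the other three. This proves the claim.

*Conclusion.* Each score difference changes by $\mathcal O(\theta\Lambda^2B)\|v\|_1$, which is less than $\gamma\|v\|_1$ for small $c_*$. Deletion creates no admissible splits, and a legal edit leaves every winner admissible. By induction over the decisions, retraining chooses the same splits and stops at the same places. ∎

## Appendix B. Proof of Proposition 9

Here $c$ and $C$ denote positive constants depending only on $\rho$. A constant $\beta=\beta(\rho)$ is fixed in Step 5. The constant $C_0$ is chosen last, large in terms of $L,\rho,q,\beta$. A *box* is an intersection of at most $2L$ half-spaces.

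### Step 1: Shields and regular bags

For any sequence of trees, put $Z_1=\varnothing$. Obtain $Z_{t+1}$ from $Z_t$ by adding every cell $F$ of tree $t$ with $|F\setminus Z_t|\le Q^4$. Each nested chain of cells adds at most $Q^4$ instances, so

$$
|Z_t|\le4dLTQ^4\le Q^5/2 .
$$

Put $S_0=\{1,\dots,N\}$. Call the bags *regular* if, for every $t$,

$$
\Bigl|\sum_{i\in F}\zeta_{t,i}\Bigr|\le Q\sqrt{|F|} \tag{8}
$$

for all sets $F=(\text{box}\cap S_s)\setminus Z$. Here $0\le s<t$, and $Z$ is empty or is the shield $Z_t$ of some possible sequence of $t-1$ trees.

This family of sets depends only on $S_1,\dots,S_{t-1}$, and the logarithm of its size is $\mathcal O(TL\log(2LdN))$. Given those bags, Hoeffding's inequality bounds the failure probability for one set by $2\exp(-2(1-q)^2Q^2)$. The bags are therefore regular with probability at least $1-1/N$.

Fix regular bags. We may assume $|S_t|\ge\rho N$ for all $t$, since otherwise $\mathcal L_\rho$ is empty. By (8), every box $F$ satisfies

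$$
\bigl||F\cap S_t|-q|F|\bigr|\le Q\sqrt{|F|}. \tag{9}
$$

### Step 2: Amplification

We show that $\Gamma\le Q$ for any sequence of trees whose leaves all have at least $\rho N/8$ in-bag instances.

Let $\bar W_t$ average over entire leaves, including out-of-bag instances. It is an orthogonal projection. Applying (9) to leaves and their pairwise intersections gives

$$
\|(W_t-\bar W_t)\mathbf 1_A\|_\infty\le Q^2/\sqrt N
$$

for every leaf $A$ of every tree.

Let $v_s$ be constant on the leaves of tree $s$, with $\|v_s\|_\infty\le1$, and put $v_t=(I-\lambda W_t)v_{t-1}$. Suppose $\|v_k\|_2\le2\sqrt N$ for $s\le k<t$. Cauchy–Schwarz gives $\|W_{k+1}v_k\|_\infty\le C$. So $v_{t-1}$ and $v_t$ are combinations of leaf indicators with total absolute coefficient at most $L(1+CT)\le Q$.

Since $I-\lambda\bar W_t$ is an $\ell_2$ contraction, $\|v_t\|_2\le\|v_{t-1}\|_2+Q^3$. As $TQ^3\le\sqrt N$, the induction continues to the last tree. In particular $\|v_t\|_\infty\le Q$ throughout.

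### Step 3: The searches and their translations

Call a candidate *$s$-large* if both children have at least $sN$ in-bag instances. Call it *tiny* if it is not $(\rho/8)$-large. We restrict the boosting search in two ways.

- Search I keeps only the $(\rho/8)$-large candidates.
- Search II keeps the $\rho$-large and the tiny candidates. A tiny candidate is an exit and ends the path.

A vertex left without edges becomes terminal. On $\mathcal L_\rho$, the fitted path is a $0$-greedy path without an exit in both searches. Each of its competitors occurs in at least one of them. It therefore suffices to apply Lemma 7 to each search.

For a non-exit decision $(A^+,A^-)$ in tree $t$, define

$$
h=\mathbf 1_{A^+\setminus Z_t}-p\,\mathbf 1_{A\setminus Z_t},\qquad
b=-|A^+\cap Z_t\cap S_t|\,\mathbf 1_{A\setminus Z_t},
$$

where $p\in[0,1]$ makes $h$ sum to zero over $S_t$. Under strict separation, take $b=0$ instead. Number the decisions within each tree by $\ell\le L-1$, and put

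$$
u(P)=\sum_{(t,\ell)}\zeta_t\odot\bigl(\beta^{L-\ell}M\,h_{t,\ell}+Q^{6(L-\ell)}\,b_{t,\ell}\bigr), \tag{10}
$$

where $\odot$ is the coordinatewise product. Exits contribute nothing.

Thus $u(P)$ is a combination of vectors $\zeta_t\odot\mathbf 1_{\text{node}\setminus Z_t}$, with total absolute coefficient at most $3TL\beta^LM\le\eta QM$. Here $\eta=3L\beta^L/C_0$ can be made as small as required. In particular, $\|u(P)\|_2\le QM\sqrt N$. Once (6) is verified, Lemma 7 gives the proposition.

Let $P$ and $P'$ part at decision $(t,\ell)$, along $a$ and $a'$, not both exits. Write

$$
w=\sqrt N(a-a'),\qquad \xi=u(P)-u(P'),\qquad Z=Z_t .
$$

Call the pair *close* if both candidates split the same leaf and neither is tiny. In that case put

$$
\Delta=(A^+\triangle A'^+)\cap S_t,\qquad D=|\Delta|\ge1,\qquad\nu=|\Delta\setminus Z| .
$$

All four child sizes lie between $\rho N/8$ and $N$, so (3) gives

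$$
c\le|w_i|\le C\ \text{ on }\Delta,\qquad |w_i|\le CD/N\ \text{ off }\Delta. \tag{11}
$$

For any other pair, put $D=\nu=N$. In both cases $\|w\|_1\le CD$, so (6) will follow from

$$
\langle w,R_t\xi\rangle\ge QD. \tag{12}
$$

### Step 4: The other trees

Terms before decision $(t,\ell)$ cancel in $\xi$. Let $\xi_t$ be the part of $\xi$ coming from tree $t$. We claim that

$$
|\langle w,R_t\xi\rangle-\langle w,\xi_t\rangle|\le M\nu+D. \tag{13}
$$

*Earlier trees.* For $s<t$, (8) gives $\|W_s\xi\|_\infty\le C\eta Q^2M/\sqrt N$. Also,

$$
\xi-R_t\xi=\lambda\sum_{s<t}(I-\lambda W_{t-1})\cdots(I-\lambda W_{s+1})W_s\xi .
$$

Step 2 therefore yields $|\langle w,\xi-R_t\xi\rangle|\le C\eta Q^4MD/\sqrt N$.

*Later trees.* Consider a term $e=\zeta_{t'}\odot\mathbf 1_{\text{node}\setminus Z_{t'}}$ of either path, with $t'>t$. By (8), its sum over an atom $F$ is at most $Q\sqrt{|F\setminus Z_{t'}|}$ in absolute value.

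Suppose the pair is close and $F\subseteq\Delta$. The atom is a cell of tree $t$ on that path. If $|F\setminus Z|\le Q^4$, then $F\subseteq Z_{t'}$ and the sum vanishes. Otherwise the sum is at most $|F\setminus Z|/Q$. Using (11) for the remaining atoms gives

$$
|\langle w,e\rangle|\le C\bigl(\nu/Q+QD/\sqrt N\bigr).
$$

For other pairs, Cauchy–Schwarz over the four atoms gives $|\langle w,e\rangle|\le2Q\|w\|_2\le4Q\sqrt N$, so the same bound holds.

All later terms together contribute at most $C\eta M(\nu+Q^2D/\sqrt N)$. Since $\sqrt N\ge Q^{10}M$, this proves (13).

### Step 5: The current tree

The vector $w$ is supported on $S_t$, where $\zeta_t=1$. Let $h,b$ and $h',b'$ belong to the parting decision. Let $\tilde h$ belong to any later decision of tree $t$ on either path. We first show that

$$
\langle w,h-h'\rangle\ge c\nu,\qquad|\langle w,\tilde h\rangle|\le C\nu. \tag{14}
$$

*Close pairs.* Since $\langle w,\mathbf 1_A\rangle=0$,

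$$
\langle w,h-h'\rangle=\sum_{i\in\Delta\setminus Z}|w_i|+(p-p')\langle w,\mathbf 1_Z\rangle .
$$

Here $|p-p'|\le C\nu/N$ and $|\langle w,\mathbf 1_Z\rangle|\le CQ^5$, which gives the first inequality.

The support of $\tilde h$ is either disjoint from $A$ or contained in one child chosen by its path. On the in-bag part of that child, $w$ is constant off $\Delta$. We may subtract this constant, because $\tilde h$ has in-bag sum zero. As $\tilde h$ is bounded by one and vanishes on $Z$, the second inequality follows.

*Other pairs.* The second inequality follows from $\|w\|_1\le2N$. For the first, removing the shield from $h$ and $h'$ changes the inner product by at most $4\sqrt N|Z|$, which is negligible against $N$. The terms in $p$ and $p'$ then vanish.

If neither candidate is tiny, they split different leaves, and Lemma 1 gives the lower bound $cN$. If one is tiny, say $a'$, then $h'=0$ and $a$ is $\rho$-large. Hence

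$$
\langle a-a',\mathbf 1_{A^+}\rangle\ge\sqrt{n_+n_-/n}-\tfrac12\|a'\|_1\ge\sqrt{\rho N/2}-\sqrt{\rho N/8}.
$$

This proves (14).

Now choose $\beta$ large. By (10) and (14), the $h$-terms of $\xi_t$ contribute at least $4M\nu$ to $\langle w,\xi_t\rangle$. Two cases remain.

*Case $\nu\ge1$.* We have $D\le\nu+|Z|\le Q^5\nu$. The $b$-terms, when present, contribute at most $CLDQ^{6L-1}\le M\nu$ in absolute value. By (13),

$$
\langle w,R_t\xi\rangle\ge2M\nu-D\ge M\nu\ge QD .
$$

*Case $\nu=0$.* The pair is close and $\Delta\subseteq Z$. The set $A^+\triangle A'^+$ is a union of two boxes. If it had at least $Q^6$ instances, (9) would give $D>Q^5$, a contradiction. Separation therefore forces $A^+$ and $A'^+$ to be nested. Strict separation would force them to be equal, so under strict separation this case does not occur.

By symmetry assume $A'^+\subset A^+$. Then $w>0$ on $\Delta$ and $b-b'=-D\,\mathbf 1_{A\setminus Z}$. By (11),

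$$
\langle w,b-b'\rangle=D\langle w,\mathbf 1_Z\rangle\ge D\,(cD-CQ^5D/N)\ge cD/2 .
$$

This term has weight $Q^{6(L-\ell)}$ in (10). The later $b$-terms of tree $t$ contribute at most $CLDQ^{6(L-\ell)-1}$ in absolute value. Using (13) and $\ell\le L-1$,

$$
\langle w,R_t\xi\rangle\ge Q^{6(L-\ell)}D\,(c/2-CL/Q)-D\ge QD .
$$

Thus (12) holds in both cases. ∎

## Appendix C. Proof of Theorem 11

*Part (i).* Constants may depend on $q$. The expected number of level-one instances in $G\cap S_1$ is $qg/3$, and this number is at most $g$. Hence, with probability bounded below, it is at least $qg/6$ and $S_1$ contains at least $qN/4$ instances of each level. Condition on such $S_1$ and $G$.

The split vectors $a_1,a_2,a_3$ that isolate the three levels lie in a plane. The angles between their lines are bounded away from zero. Let $(X,Y)$ be the projection of $\boldsymbol z$ onto this plane, with $X$ along $a_1$. It is a standard Gaussian pair. For $X>0$, the first tree isolates level one exactly when $X$ exceeds a threshold $X_0(Y)$, where $c|Y|\le X_0(Y)\le C|Y|$.

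Raise by $\sigma$ the targets of the level-one members of $G\cap S_1$. This leaves $Y$ unchanged and increases $X$ by some $s\ge cg/\sqrt N$. The first split changes whenever $1\le Y\le2$ and $\max(0,X_0-s)<X<X_0$. That event has probability at least $c'g/\sqrt N$.

*Part (ii).* The state of the algorithm is the vector of three mean residuals modulo constants, which is a point in a plane. The six candidates are directions $60^\circ$ apart. Each round selects the direction closest to the state and multiplies the component along it by $s=1-\lambda\in(1/3,1)$.

The angle $\psi\in[-30^\circ,30^\circ]$ from the selected direction is mapped to $\arctan(s^{-1}\tan\psi)$. The image has absolute value less than $60^\circ$, and the derivative is

$$
\frac{s}{s^2\cos^2\psi+\sin^2\psi}\ge\frac{4s}{3s^2+1}>1 .
$$

By continuity, there are small $\eta>0$ and $\kappa>1$ such that, for $|\psi|\le30^\circ+\eta$, the derivative is at least $\kappa$ and the image has absolute value at most $60^\circ-\eta$.

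Relabelling leaves the selection regions and update maps unchanged. Deletion changes the boundary angles and the linear update maps by $\mathcal O(1/N)$. Let $\alpha_t$ be the angle between the original and edited states after $t$ rounds.

Suppose $\alpha_t\le120^\circ-\eta$ and both runs next choose the same split. They choose the same orientation, since opposite orientations would require $\alpha_t\ge120^\circ-\mathcal O(1/N)$. For large $N$, it follows that

$$
\kappa\alpha_t-C/N\le\alpha_{t+1}\le120^\circ-\eta .
$$

If $N^{-2/3}\le\alpha_0\le1$ in radians, the angle grows by a factor of at least $(1+\kappa)/2$ in each round while the splits agree. They must therefore disagree within $C_\lambda\log N$ rounds.

The initial state is an isotropic Gaussian of scale $\sigma/\sqrt N$. Relabelling instance $j$ moves one level mean by $3\sigma/N$. Deleting it moves that mean by $(\bar y_{\text{level}}-y_j)/(N/3-1)$, which is Gaussian of scale $\sigma/N$ and independent of the state. In both cases, $\sqrt N\alpha_0$ converges in law to an almost surely positive, finite variable. The required bounds on $\alpha_0$ thus hold with probability $1-o(1)$. ∎
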